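# Sharper Convergence Conditions for the Modified SOR-Like Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wu proved that their modified SOR-like method for $Ax-|x|=b$ converges under a condition on two matrix norms. We replace it by a strictly weaker sufficient condition for matrices with nonzero diagonal entries. For symmetric $A$ with least diagonal entry $d>1$, and for $0<\omega<2/(1+d^{-1/2})$, we prove that the method converges from every starting point if and only if the potential of the equation is bounded below. The convergence is R-linear, and the solution need not be unique. For no prescribed diagonal can the bound on $\omega$ be increased. We also find the exact worst-case asymptotic convergence factor and the optimal parameter when $A-I$ is symmetric positive definite and $A$ is consistently ordered, with constant diagonal and singular off-diagonal part.

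## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we study the absolute value equation (AVE)
$$Ax-|x|=b, \tag{1}$$
in which the absolute value acts on each component. It is closely related to the linear complementarity problem, and it has a unique solution for every $b$ if $\nu=\|A^{-1}\|<1$ [1].

Ke and Ma [2] treated $y=|x|$ as a second unknown and obtained the SOR-like method
$$x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(y^{(k)}+b),\qquad y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|. \tag{2}$$
The choice of $\omega>0$ was studied in [3, 4]. In particular, Liu, Luo, Chen and Han [4] proved convergence for $\nu<1$ and $0<\omega<2/(1+\sqrt\nu)$.

Each step of (2) solves a linear system with the matrix $A$. Write $A=D-L-U$, where $D$ is diagonal and nonsingular, and $L$ and $U$ are strictly lower and upper triangular. The modified SOR-like method of Li and Wu [5] needs only a triangular solve:
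$$\begin{aligned}(D-\omega L)x^{(k+1)}&=\big((1-\omega)D+\omega U\big)x^{(k)}+\omega(y^{(k)}+b),\\ y^{(k+1)}&=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|.\end{aligned} \tag{3}$$
Put $H=(D-\omega L)^{-1}((1-\omega)D+\omega U)$, $s=\|H\|$, $v=\|(D-\omega L)^{-1}\|$ and $\alpha=|1-\omega|$. The convergence condition of [5, Theorem 1] is
$$\alpha s<1,\qquad \omega^2v<(1-\alpha)(1-s). \tag{4}$$

Song and Song [6] extended (3) to general splittings. Li, Chen and Han [7] generalized it further and added unique solvability to the conclusion. For (3), their condition [7, Corollary 2] is again (4). This condition forces $\nu<1$, and it can fail for every $\omega$ even when $A-I$ is symmetric positive definite. Other algorithms are known to converge in that case [8], and for solvable equations with $A+A^T-2I$ positive semidefinite [9].

We leave the method (3) unchanged and improve its convergence theorem in three ways.

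- Theorem 1 gives a sufficient condition for general $A$ that is strictly weaker than (4).
- Theorem 2 gives a necessary and sufficient condition when $A$ is symmetric, $d=\min_i a_{ii}>1$ and $0<\omega<2/(1+d^{-1/2})$. It covers some equations with $\nu>1$, with $A-I$ indefinite and with several solutions. Theorem 3 shows that the interval is exact for two classes of matrices with constant diagonal.
- Theorem 4 treats consistently ordered $A$ with $A-I$ symmetric positive definite. It gives the exact worst-case asymptotic factor up to an explicit parameter $\omega_o$, and an upper bound on the rest of the interval. If $D=dI$ and $L+U$ is singular, that bound is attained and $\omega_o$ is optimal.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\rho(\cdot)$ is the spectral radius, and $\mathbf 1$ is the vector of ones. For Hermitian matrices, $X\succ Y$ means that $X-Y$ is positive definite. We write $z^{(k)}=(x^{(k)},y^{(k)})$. Any limit of (3) has the form $z^*=(x^*,|x^*|)$ with $x^*$ a solution of (1). Convergence is R-linear if $\|z^{(k)}-z^*\|=O(\vartheta^k)$ for some $\vartheta<1$.

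Section 2 contains the theorems and their proofs. Section 3 compares them with (4) on examples, and Section 4 concludes.

## 2. Convergence of the Modified SOR-Like Iteration Method

Let $q=1-\omega$ and $M=\omega^{-1}D-L$, so that $H=I-M^{-1}A$. For $0<\omega<2$, put
$$\gamma=\frac{2-\omega}{\omega},\qquad \kappa=\frac{1+\alpha}{1-\alpha}=\max\{\gamma,\gamma^{-1}\},\qquad \theta=\begin{cases}1/(2\alpha),&\omega\ne1,\\0,&\omega=1.\end{cases}$$
When $d=\min_i a_{ii}>0$, put
$$\delta=d^{-1/2},\qquad \bar\omega=\frac2{1+\delta}.$$
Since $\omega<\bar\omega$ is equivalent to $\gamma>\delta$, we have
$$\gamma d>\kappa\qquad\text{if } d>1\text{ and }0<\omega<\bar\omega. \tag{5}$$

Call $\phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))^T$ *admissible* if each $\phi_i$ is 1-Lipschitz and vanishes at $0$. Then $\Phi(x)=\sum_i\int_0^{x_i}\phi_i(t)\,dt$ satisfies $|\Phi(x)|\le\frac12\|x\|^2$. With $h^{(k)}=x^{(k+1)}-x^{(k)}$, consider the iteration
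$$Mh^{(k)}=y^{(k)}+b-Ax^{(k)},\qquad y^{(k+1)}=qy^{(k)}+\omega\phi(x^{(k+1)}). \tag{6}$$
The choice $\phi(x)=|x|$ gives (3). The errors $z^{(k)}-z^*$ of (3) also satisfy (6), with $b=0$ and $\phi(e)=|x^*+e|-|x^*|$.

We use two classical results.

**Lemma 1.** (a) (Ostrowski–Reich; see [10].) *If $A$ is symmetric with positive diagonal and $0<\omega<2$, then $\rho(H)<1$ if and only if $A\succ0$.*

(b) (Hoffman [11].) *If $O$ is a polyhedron and $X=\{x\in O:Bx=b\}$ is nonempty, then there is a constant $C$ such that $\operatorname{dist}(x,X)\le C\|Bx-b\|$ for all $x\in O$.*

The next inequality is our main tool. It controls the lag of $y^{(k)}$ behind $\phi(x^{(k)})$ and does not involve $A$.

**Lemma 2.** *Let $0<\omega<2$ and let $\phi$ be admissible. For the iteration (6), denote*
$$p^{(k)}=y^{(k)}-\phi(x^{(k)}),\qquad E_k=\Phi(x^{(k)})-\theta\|p^{(k)}\|^2.$$
*Then for $k\ge1$, and also for $k=0$ if $p^{(0)}=0$,*
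$$(y^{(k)})^Th^{(k)}\le\frac\kappa2\|h^{(k)}\|^2+E_{k+1}-E_k. \tag{7}$$

**Proof.** It suffices to treat one component, so we omit the indices. If $\omega=1$, then $y=\phi(x)$ and $\kappa=1$, and (7) follows by integrating the Lipschitz bound.

Let $\omega\ne1$, $p=y-\phi(x)$ and $p'=y-\phi(x+h)$. The next value of $p$ is $qp'$, and $p-p'=\phi(x+h)-\phi(x)$. Between $x$ and $x+h$, the graph of $\phi$ lies in the parallelogram with sides of slope $\pm1$ that has the chord as a diagonal. Each half of this parallelogram has area $\frac14(h^2-(p-p')^2)\ge0$. This area therefore bounds the error of the trapezoidal rule, which is Iyengar's inequality [12]. As $\kappa\ge1$, we obtain
$$yh-\int_x^{x+h}\phi(t)\,dt\le \frac h2(p+p')+\frac\kappa4\big(h^2-(p-p')^2\big)=:B.$$
Comparing coefficients, with $\kappa=(1+\alpha)/(1-\alpha)$, gives the identity
$$\frac\kappa2h^2+\frac{p^2-(qp')^2}{2\alpha}-B=\frac{(\kappa h-p-p')^2}{4\kappa}+\frac{(1+\alpha^2)(p-\alpha p')^2}{2\alpha(1-\alpha^2)}.$$
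The right side is nonnegative, and (7) follows. ∎

We begin with general matrices. The frequency-domain and continuation argument below follows the method of integral quadratic constraints of Megretski and Rantzer [13], which was applied to optimization algorithms in [14]. Lemma 2 supplies the constraint suited to (3).

**Theorem 1.** *Let $A$ have nonzero diagonal entries and let $0<\omega<2$. For $t\in[0,\pi]$ and $\eta\ge0$, denote*
$$R(t)=(\cos t)A+\mathrm i(\sin t)(\gamma D+U-L),$$
$$N_\eta(t)=(\cos^2t+\gamma^2\sin^2t)R(t)^*R(t)-I+\eta\sin t\left(\frac{R(t)-R(t)^*}{2\mathrm i}-\kappa(\sin t)I\right).$$
*If, for some $\eta\ge0$,*
$$\rho(H)<1\qquad\text{and}\qquad N_\eta(t)\succ0\quad\text{for all }t\in[0,\pi], \tag{8}$$
*then (1) has a unique solution for every $b$. Moreover, there are $C>0$ and $\vartheta\in(0,1)$, independent of $b$ and $z^{(0)}$, such that the iterates of (3) satisfy*
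$$\|z^{(k)}-z^*\|\le C\vartheta^k\|z^{(0)}-z^*\|,\qquad k=0,1,\dots. \tag{9}$$

**Proof.** Since $N_\eta(0)=A^TA-I\succ0$, we have $\nu<1$, so (1) is uniquely solvable. It remains to prove uniform geometric decay for (6) with $b=0$ and any admissible $\phi$. For these iterations $\|z^{(k+1)}\|\le K\|z^{(k)}\|$. Here and below, the constants depend only on $A$, $\omega$ and $\eta$.

Let $\xi=e^{2\mathrm it}$. From $2M=A+\gamma D+U-L$ and $1+q=\gamma\omega$ we get
$$(\xi-1)M+A=e^{\mathrm it}R(t),\qquad |\xi-q|^2=\omega^2(\cos^2t+\gamma^2\sin^2t). \tag{10}$$
Fix $m\ge1$. Put $\tilde x_k=x^{(k)}$ for $0\le k\le m+1$, and $\tilde x_k=0$ for all other integers $k$. Define
$$\tilde h_k=\tilde x_{k+1}-\tilde x_k,\qquad \tilde y_k=M\tilde h_k+A\tilde x_k,\qquad \tilde u_k=(\tilde y_k-q\tilde y_{k-1})/\omega.$$
If $X(t)=\sum_k\tilde x_k\xi^{-k}$, the corresponding transforms of these three sequences are
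$$2\mathrm i(\sin t)e^{\mathrm it}X,\qquad e^{\mathrm it}RX,\qquad \omega^{-1}(1-q/\xi)e^{\mathrm it}RX.$$
By compactness, $N_\eta(t)\succ\varepsilon I$ on $[0,\pi]$ for some $\varepsilon>0$. Parseval's identity gives
$$\sum_k\Big[\|\tilde u_k\|^2-\|\tilde x_k\|^2+\frac\eta2\Big(\tilde y_k^T\tilde h_k-\frac\kappa2\|\tilde h_k\|^2\Big)\Big]=\frac1\pi\int_0^\pi X^*N_\eta X\,dt\ge\varepsilon\sum_{k=0}^{m+1}\|x^{(k)}\|^2.$$

For $1\le k\le m$, we have $\tilde h_k=h^{(k)}$, $\tilde y_k=y^{(k)}$ and $\tilde u_k=\phi(x^{(k)})$. By Lemma 2 and $\|\phi(x)\|\le\|x\|$, these indices contribute at most $\frac\eta2(E_{m+1}-E_1)$ to the left side. The only other nonzero terms have $k\in\{-1,0,m+1,m+2\}$, and they are quadratic forms in $z^{(0)},z^{(1)},z^{(m)},z^{(m+1)}$. Also, $|E_k|$ is at most a constant times $\|z^{(k)}\|^2$, and $y^{(k)}=Mh^{(k)}+Ax^{(k)}$. Hence there is $C_0>1$, independent of $m$ and $\phi$, such that
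$$\sum_{k=0}^m\|z^{(k)}\|^2\le C_0\big(\|z^{(0)}\|^2+\|z^{(m)}\|^2\big). \tag{11}$$

For $\tau\in[0,1]$, let $F_\tau$ be the iteration map with $\phi$ replaced by $\tau\phi$. Let $T$ be the set of those $\tau$ for which every orbit satisfies
$$\sum_{k=0}^\infty\|z^{(k)}\|^2\le C_0\|z^{(0)}\|^2. \tag{12}$$
By (11), $\tau\in T$ exactly when all orbits tend to zero. The map $F_0$ is linear and block triangular with diagonal blocks $H$ and $qI$, so $0\in T$. The partial sums in (12) are continuous in $\tau$, so $T$ is closed.

Let $\tau\in T$. The tails $\sigma_k=\sum_{j\ge k}\|z^{(j)}\|^2$ satisfy $\sigma_k\le C_0(\sigma_k-\sigma_{k+1})$. Therefore
$$\|z^{(k)}\|^2\le C_0(1-1/C_0)^k\|z^{(0)}\|^2. \tag{13}$$
Choose $j$ such that $\|F_\tau^j(z)\|\le\frac12\|z\|$ for all $z$. After enlarging $K$, all the maps $F_{\tau'}$ are $K$-Lipschitz and satisfy $\|F_\tau(z)-F_{\tau'}(z)\|\le K|\tau-\tau'|\|z\|$. It follows that
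$$\|F_{\tau'}^j(z)\|\le\big(\tfrac12+jK^j|\tau-\tau'|\big)\|z\|.$$
Thus all orbits of $F_{\tau'}$ tend to zero when $\tau'$ is close to $\tau$, and $T$ is open in $[0,1]$. Hence $T=[0,1]$, and (13) with $\tau=1$ proves (9). ∎

**Corollary 1.** *The hypotheses of Theorem 1 hold in each of the following cases:*

(a) *condition (4) holds;*

(b) *$A$ is symmetric, $A\succ I$ and $0<\omega<\bar\omega$.*

**Proof.** (a) By (4), $1-\alpha$ and $1-s$ are nonzero with the same sign, and $\alpha s<1$ makes both positive. Hence $0<\omega<2$ and $\rho(H)<1$. Since $(\xi-1)M+A=M(\xi I-H)$ and $\|M^{-1}\|=\omega v$, (10) gives, for $x\in\mathbb C^n\setminus\{0\}$,
$$\sqrt{\cos^2t+\gamma^2\sin^2t}\;\|R(t)x\|\ge\frac{(1-\alpha)(1-s)}{\omega^2v}\|x\|>\|x\|.$$
So (8) holds with $\eta=0$.

(b) Lemma 1(a) gives $\rho(H)<1$. As $U=L^T$, we have
$$N_\eta(t)=N_0(t)+\eta(\sin^2t)(\gamma D-\kappa I),$$
and $\gamma D\succ\kappa I$ by (5). Since $N_0(0)=N_0(\pi)=A^2-I\succ0$, we have $N_0(t)\succ0$ near both endpoints. On the rest of $[0,\pi]$, $\sin t$ is bounded away from zero. So (8) holds for large $\eta$. ∎

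Thus Theorem 1 applies whenever [5, Theorem 1] does, and Example 1 below shows that the converse is false.

For symmetric $A$ with positive diagonal, case (b) alone contains (4). Indeed, (4) gives $A\succ0$ by Lemma 1(a), and also $\nu<1$, so $A\succ I$. Further, $\det H=q^n$ implies $s\ge\alpha$ for any $A$, so (4) requires
$$\omega^2v<(1-\alpha)^2\le(2-\omega)^2. \tag{14}$$
Since $v\ge1/d$, this forces $\omega<\bar\omega$.

The conclusion of [5, Theorem 1] is stated as a decrease of $\|z^{(k)}-z^*\|$ at every step. This does not follow from (4): for $n=1$, $A=5/4$, $b=0$ and $\omega=1$, the point $(0,1)$ is mapped to $(4/5,4/5)$. The proof in [5] establishes an estimate of the form (9).

For symmetric $A$, the solutions of (1) are the stationary points of the potential
$$f(x)=\tfrac12x^TAx-\tfrac12x^T|x|-b^Tx,$$
which was used by Noor et al. [15] and in [8]. Lemma 2 shows how to correct it to obtain a function that does not increase along (3).

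**Lemma 3.** *Let $A$ be symmetric, $d>1$ and $0<\omega<\bar\omega$. For the iteration (6) with admissible $\phi$, denote*
$$V_k=\tfrac12(x^{(k)})^TAx^{(k)}-b^Tx^{(k)}-\Phi(x^{(k)})+\theta\|p^{(k)}\|^2.$$
*Then, for the indices $k$ in Lemma 2,*
$$V_k-V_{k+1}\ge c\|h^{(k)}\|^2,\qquad c=\tfrac12(\gamma d-\kappa)>0. \tag{15}$$
*If also $A\succ I$ and $b=0$, then $\{z^{(k)}\}$ is bounded.*

**Proof.** By symmetry, $h^T(M-\frac12A)h=\frac\gamma2h^TDh$. In one step, $\frac12x^TAx-b^Tx$ therefore changes by
$$h^T(Ax-b)+\tfrac12h^TAh=h^Ty-\tfrac\gamma2h^TDh.$$
Now (7) and (5) give (15). If $b=0$, then for $k\ge1$,
$$\tfrac12(x^{(k)})^T(A-I)x^{(k)}+\theta\|p^{(k)}\|^2\le V_k\le V_1.$$
If $\theta=0$, then $p^{(k)}=0$. So for $A\succ I$, both $x^{(k)}$ and $p^{(k)}$ are bounded, and hence so is $y^{(k)}$. ∎

We pass from descent to linear convergence by the error bound technique of Luo and Tseng [16].

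**Theorem 2.** *Let $A$ be symmetric with $d>1$, and let*
$$0<\omega<\frac2{1+d^{-1/2}}.$$

(a) *For a given $b$, the iteration (3) converges from every $z^{(0)}$ if and only if $f$ is bounded below. The convergence is then R-linear.*

(b) *The iteration converges for every $b$ and every $z^{(0)}$ if and only if*
$$x^TAx>x^T|x|\qquad\text{for all }x\ne0. \tag{16}$$

**Proof.** We first record two properties of $f$. Its gradient $g(x)=Ax-|x|-b$ is Lipschitz, and it is affine on each closed orthant $O$. The solutions in $O$ form a convex set, on which $f$ is constant. Hence *$f$ takes only finitely many values on the solution set.*

If $O$ contains no solution, the closed polyhedron $g(O)$ has positive distance from $0$. If $O$ contains a solution, Lemma 1(b) applies on $O$. Hence there is $C$ such that, whenever $\|g(x)\|$ is small enough, some solution $\bar x$ satisfies
$$|f(x)-f(\bar x)|\le\tfrac12(\|A\|+1)\|x-\bar x\|^2\le C\|g(x)\|^2. \tag{17}$$

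(a) Let $f$ be bounded below, and take $\phi(x)=|x|$. Then $\|p^{(k+1)}\|\le\alpha(\|p^{(k)}\|+\|h^{(k)}\|)$. By convexity of the square,
$$\|p^{(k+1)}\|^2\le\alpha\|p^{(k)}\|^2+\frac{\alpha^2}{1-\alpha}\|h^{(k)}\|^2.$$
Choose $\varepsilon>0$ with $\varepsilon\alpha^2/(1-\alpha)<c$, and put $W_k=f(x^{(k)})+(\theta+\varepsilon)\|p^{(k)}\|^2$. By (15), there is $c_1>0$ such that
$$W_k-W_{k+1}\ge c_1\big(\|h^{(k)}\|^2+\|p^{(k)}\|^2\big),\qquad k\ge1. \tag{18}$$
So $W_k$ decreases to a finite limit $W$. Consequently $h^{(k)}$, $p^{(k)}$ and $g(x^{(k)})=p^{(k)}-Mh^{(k)}$ tend to zero, and $f(x^{(k)})\to W$.

For large $k$, let $\bar x^{(k)}$ be a solution given by (17) for $x=x^{(k)}$. The numbers $f(\bar x^{(k)})$ lie in a finite set and tend to $W$, so they eventually equal $W$. By (17) and (18), there are constants $C_1$ and $C_2>1$ such that, for large $k$,
$$W_k-W\le C_1\big(\|h^{(k)}\|^2+\|p^{(k)}\|^2\big)\le C_2(W_k-W_{k+1}).$$
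Thus $W_k-W$ decays geometrically. By (18), so do $h^{(k)}$ and $p^{(k)}$. Hence $x^{(k)}$ and $y^{(k)}=|x^{(k)}|+p^{(k)}$ converge R-linearly.

Conversely, let $f$ be unbounded below. Choose $x^{(0)}$ with $f(x^{(0)})$ smaller than every value of $f$ on the solution set, and let $y^{(0)}=|x^{(0)}|$. Then $f(x^{(k)})\le V_k\le V_0=f(x^{(0)})$ for all $k$. So $x^{(k)}$ cannot tend to a solution, and the iteration does not converge.

(b) Under (16), homogeneity and compactness give $x^TAx-x^T|x|\ge c_2\|x\|^2$ with $c_2>0$. So $f$ is bounded below for every $b$. If (16) fails at some $x\ne0$, take $b=x$. Then $f(tx)\le-t\|x\|^2$ for all $t>0$. In both cases the claim follows from (a). ∎

We turn to the sharpness of $\bar\omega$ and the choice of $\omega$. Let $\sigma=\pm1$, $x^*=\sigma\mathbf 1$ and $b=Ax^*-\mathbf 1$. Near $z^*$, one step of (3) multiplies the error by
$$G_\sigma=\begin{pmatrix}D-\omega L&0\\-\sigma\omega I&I\end{pmatrix}^{-1}\begin{pmatrix}qD+\omega U&\omega I\\0&qI\end{pmatrix}.$$
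Its determinant is $q^{2n}$, and its eigenvalues are the roots of
$$\chi_\sigma(\lambda)=\det\big[(\lambda-q)\big((\lambda-q)D-\omega\lambda L-\omega U\big)-\sigma\omega^2\lambda I\big].$$

Following Young [10], a symmetric $A$ is *consistently ordered* if there are integers $\ell_1,\dots,\ell_n$ with $\ell_j-\ell_i=1$ whenever $i<j$ and $a_{ij}\ne0$. For complex $w\ne0$, the matrix $S=\operatorname{diag}(w^{\ell_i})$ then satisfies
$$S^{-1}LS=w^{-1}L,\qquad S^{-1}US=wU. \tag{19}$$
Therefore
$$\chi_\sigma(w^2)=(\omega w)^{2n}\det\big(\zeta^2D-\zeta(L+U)-\sigma I\big),\qquad \zeta=\frac{w^2-q}{\omega w}. \tag{20}$$
Suppose in addition that $D=dI$ with $d>0$ and that $L+U$ is singular. Then, for $w\ne0$,
$$P_-(w):=w^2-\omega\delta w+q=0\quad\Longrightarrow\quad -w^2\text{ is an eigenvalue of }G_{-1}. \tag{21}$$
Indeed, (20) at the point $\mathrm iw$ has $\zeta=\mathrm i\delta$, so that $\zeta^2D+I=0$.

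**Theorem 3.** *Let $A$ be symmetric with $D=dI$, $d>1$, and let $\omega>0$. Assume that $n$ is odd, or that $A$ is consistently ordered and $L+U$ is singular. Then the following are equivalent:*

(i) *for every $b$, equation (1) has a unique solution and (3) converges from every $z^{(0)}$;*

(ii) *$A\succ I$ and $\omega<\bar\omega$.*

**Proof.** Corollary 1(b) shows that (ii) implies (i). Assume (i), and suppose that $\omega\ge\bar\omega$. In particular, $\omega>1$.

We claim that $\rho(G_{-1})\ge1$. For $\omega\ge2$ this follows from the determinant, so let $\omega<2$. If $n$ is odd, then
$$\chi_{-1}(-1)=\det\big[\big((2-\omega)^2d-\omega^2\big)I+\omega(\omega-2)(L-U)\big]\le0,$$
because $(2-\omega)^2d\le\omega^2$ and $L-U$ is skew-symmetric of odd order. Since $\chi_{-1}(\lambda)\to+\infty$ as $\lambda\to-\infty$, there is a root $\lambda\le-1$. In the consistently ordered case, $P_-(1)=2-\omega(1+\delta)\le0$. So $P_-$ has a root $w\ge1$, and (21) proves the claim.

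Take $x^*=-\mathbf 1$, and let $F$ be the iteration map of (3). The set $Y=\{e:G_{-1}^ke\to0\}$ is a proper subspace of $\mathbb R^{2n}$. An orbit that tends to $z^*$ eventually lies in $z^*+Y$. By (i), the sets $F^{-k}(z^*+Y)$, $k\ge0$, therefore cover $\mathbb R^{2n}$.

Since $q\ne0$, we can solve (3) continuously for $y^{(k)}$ and then for $x^{(k)}$. So $F$ is a homeomorphism, and each of these sets is closed and nowhere dense. This contradicts Baire's theorem. Hence $\omega<\bar\omega$.

Now Theorem 2 gives (16). Adding (16) for $x$ and $-x$ shows that $A\succ0$. Suppose that $Au=\lambda u$ with $u\ne0$ and $0<\lambda\le1$. The vectors $x_\pm=\frac12(\lambda|u|\pm u)$ satisfy $x_+-x_-=u$ and $|x_+|-|x_-|=\lambda u$. They solve (1) with the same $b$, contrary to (i). Thus $A\succ I$. ∎

For $A=D$, the iteration splits into scalar iterations. The case $n=1$ of Theorem 3 thus shows that, whatever the diagonal with $d>1$, the bound $\bar\omega$ in Corollary 1(b) and Theorem 2 cannot be increased.

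Finally, let $A$ be symmetric with $A\succ I$. For $0<\omega<\bar\omega$, define the worst-case asymptotic convergence factor
$$r(\omega)=\sup_{b,\,z^{(0)}}\ \limsup_{k\to\infty}\|z^{(k)}-z^*\|^{1/k}.$$
The supremum includes solutions with zero components, near which the iteration is not linear.

Let $\mu$ be the largest eigenvalue of the symmetric matrix
$$J=\begin{pmatrix}D^{-1/2}(L+U)D^{-1/2}&D^{-1/2}\\D^{-1/2}&0\end{pmatrix}.$$
For $a>0$, taking a Schur complement in $aI-J$ shows that
$$a^2D-a(L+U)-I\succ0\iff a>\mu, \tag{22}$$
and that the matrix on the left is singular at $a=\mu$. Taking $a=1$ gives $\mu<1$. A principal submatrix of $J$ of order two gives $\mu\ge\delta$. If $D=dI$, then
$$\mu=\tfrac12\big(\varrho+\sqrt{\varrho^2+4\delta^2}\big),\qquad \varrho=\lambda_{\max}(L+U)/d. \tag{23}$$

**Theorem 4.** *Let $A$ be symmetric and consistently ordered, with $A\succ I$. Denote*
$$\omega_o=\frac2{1+\sqrt{1-\mu^2+\delta^2}}\in[1,\bar\omega).$$
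*Then*
$$r(\omega)=\tfrac14\Big(\omega\mu+\sqrt{\omega^2\mu^2-4(\omega-1)}\Big)^2,\qquad 0<\omega\le\omega_o, \tag{24}$$
$$r(\omega)\le\tfrac14\Big(\omega\delta+\sqrt{\omega^2\delta^2+4(\omega-1)}\Big)^2,\qquad \omega_o\le\omega<\bar\omega. \tag{25}$$
*If $D=dI$ and $L+U$ is singular, then equality holds in (25), and $\omega_o$ is the unique minimizer of $r$, with*
$$r(\omega_o)=\left(\frac{\mu+\delta}{1+\sqrt{1-\mu^2+\delta^2}}\right)^2.$$

**Proof.** Let $P_+(w)=w^2-\omega\mu w-q$, let $P_-$ be the polynomial in (21), and put $w_c=\omega(\mu+\delta)/2$. Both polynomials increase strictly on $[w_c,\infty)$, and
$$P_-(w_c)=-P_+(w_c)=\tfrac14\omega^2(\mu^2-\delta^2)+1-\omega.$$
The last expression decreases in $\omega\in(0,2)$ and vanishes at $\omega_o$.

Hence for $\omega\le\omega_o$, the larger root $w_+$ of $P_+$ is real and at least $w_c$. For $\omega\ge\omega_o$, the same holds for the larger root $w_-$ of $P_-$. Write $w_0$ for $w_+$ in the first case and for $w_-$ in the second. Both polynomials are positive on $(w_0,\infty)$, and the right sides of (24) and (25) equal $w_0^2$. Also $w_0<1$, because $P_\pm(1)>0$ and both parabolas have their vertices to the left of $1$.

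*Upper bound.* Fix $b$ and $z^{(0)}$. By Corollary 1(b), the iteration converges. For large $k$, the errors therefore satisfy (6) with $b=0$ and
$$\phi_i(t)=\begin{cases}\operatorname{sign}(x_i^*)\,t,&x_i^*\ne0,\\|t|,&x_i^*=0.\end{cases}$$
This $\phi$ is admissible and commutes with positive diagonal scalings.

Fix $w>w_0$, and put
$$a=\frac{w^2-q}{\omega w},\qquad a'=\frac{w^2+q}{\omega w},\qquad \hat q=\frac q{w^2},\qquad \hat\omega=1-\hat q=\frac{\omega a}w.$$
From $P_\pm(w)>0$ we get $a>\mu$ and $a'>\delta$. With $S$ as in (19), define $\hat x^{(k)}$ and $\hat y^{(k)}$ by
$$x^{(k)}-x^*=w^{2k}S\hat x^{(k)},\qquad y^{(k)}-|x^*|=a^{-1}w^{2k+1}S\hat y^{(k)}.$$
Substituting and using (19), we obtain for large $k$
$$\begin{aligned}(a^2D-\hat\omega aL)\hat x^{(k+1)}&=(\hat qa^2D+\hat\omega aU)\hat x^{(k)}+\hat\omega\hat y^{(k)},\\ \hat y^{(k+1)}&=\hat q\hat y^{(k)}+\hat\omega\phi(\hat x^{(k+1)}).\end{aligned}$$

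This is again (6), with $b=0$, the matrix $\hat A=a^2D-a(L+U)$ and the parameter $\hat\omega>0$. By (22), $\hat A\succ I$. Its least diagonal entry is $a^2d$, and
$$\frac{2-\hat\omega}{\hat\omega}=\frac{a'}a>(a^2d)^{-1/2}.$$
So Lemma 3 applies to $\hat A$ and $\hat\omega$, and the scaled sequence is bounded. Thus $\|z^{(k)}-z^*\|=O(w^{2k})$. Letting $w$ decrease to $w_0$ gives $r(\omega)\le w_0^2$.

*Lower bound.* If $\omega\le\omega_o$, then (20) with $\zeta=\mu$ shows that $w_+^2$ is an eigenvalue of $G_1$. If $\omega\ge\omega_o$, $D=dI$ and $L+U$ is singular, then $-w_-^2$ is an eigenvalue of $G_{-1}$ by (21). In either case, take the corresponding solution $x^*=\pm\mathbf 1$ and a small real eigenvector as the initial error. Every step then multiplies the error by $\pm w_0^2$, so $r(\omega)\ge w_0^2$.

*Optimality.* The root $w_-$ increases strictly with $\omega$. Differentiating $P_+(w_+)=0$ gives
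$$\frac{dw_+}{d\omega}=\frac{\mu w_+-1}{2w_+-\omega\mu}<0.$$
At $\omega_o$ both roots equal $w_c$, which gives the stated minimum. ∎

The formula for $\omega_o$ has the form of the classical optimum of linear SOR when the Jacobi spectrum lies in an ellipse with semiaxes $\mu$ and $\delta$ [10, Chapter 6]. Theorem 4 establishes it for the nonlinear iteration (3), over all right-hand sides and starting points.

If $Q$ is a positive diagonal matrix, the substitution $(x,y,b)\mapsto(Qx,Qy,Qb)$ turns (3) for $A$ into (3) for $QAQ^{-1}$. Theorems 2–4 can therefore be applied to $QAQ^{-1}$ whenever this matrix meets their hypotheses.

## 3. Numerical Examples

All values in this section are evaluated from closed formulas.

**Example 1.** Let
$$A_1=\begin{pmatrix}2&4\\4&18\end{pmatrix},\qquad A_2=\begin{pmatrix}2&3/2\\3/2&2\end{pmatrix}.$$
For both matrices, $\bar\omega=4-2\sqrt2\approx1.1716$.

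For $A_1$ and $u=(1,-1)^T/\sqrt2$, we have $s\ge u^THu=1+\omega(1+\omega)/9>1$. So (4) fails for every $\omega>0$. Since $A_1\succ I$, Theorem 1 applies for all $\omega\in(0,\bar\omega)$.

For $A_2$ we have $\nu=2$, so (4) again fails for every $\omega$. The matrix $A_2-I$ is indefinite, and $b=(15,15)^T$ gives the three solutions $(6,6)^T$, $(30,-10)^T$ and $(-10,30)^T$. Nevertheless, (16) holds. This is clear when $x_1x_2\ge0$. When $x_1>0>x_2$,
$$x^TA_2x-x^T|x|=x_1^2+3x_1x_2+3x_2^2>0,$$
and the remaining case is symmetric. By Theorem 2, the method converges R-linearly for every $b$, every starting point and every $\omega\in(0,\bar\omega)$.

**Example 2** (see [5, Example 1]). Let $n=m^2$ and
$$A=\operatorname{tridiag}(-1.5I,\,B,\,-0.5I),\qquad B=\operatorname{tridiag}(-1.5,\,8,\,-0.5)\in\mathbb R^{m\times m}.$$
Let $\ell_i$ be the sum of the two grid coordinates of the $i$th unknown, and let $Q=\operatorname{diag}(3^{-\ell_i/2})$. Then $QAQ^{-1}$ is symmetric and consistently ordered, with $D=8I$. The eigenvalues of $L+U$ are
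$$\sqrt3\Big(\cos\frac{j\pi}{m+1}+\cos\frac{l\pi}{m+1}\Big),\qquad 1\le j,l\le m.$$
They include zero, and they show that $QAQ^{-1}\succ I$.

By Theorem 3, the method converges for all $b$ and all starting points exactly when
$$0<\omega<\frac2{1+8^{-1/2}}\approx1.4776.$$
In contrast, testing $D-\omega L$ on $\mathbf 1$ gives $\liminf_{m\to\infty}v\ge1/(8-3\omega)$ for $0<\omega<2$. By (14), condition (4) fails for each fixed $\omega>4/3$ once $m$ is large.

Theorem 4 gives the optimal parameter for every $m$. As $m\to\infty$, (23) gives $\mu\to(\sqrt3+\sqrt{11})/8$. The limits of $\omega_o$, $r(\omega_o)$ and $r(1)$ are approximately $1.0796$, $0.2825$ and $0.3983$.

**Example 3.** Discretize $-\Delta u-|u|=g$ on the unit square, with Dirichlet data, by the five-point formula on $m\times m$ interior points in the natural order. All hypotheses of Theorem 4 hold, with $D=4(m+1)^2I$, $L+U$ singular and $\varrho=\cos(\pi/(m+1))$. Expanding (23) and (24) gives
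$$r(1)=1-\frac{\pi^2-\frac12}{m^2}+O(m^{-3}),\qquad r(\omega_o)=1-\frac{\sqrt{4\pi^2-1}-1}{m}+O(m^{-2}).$$
So the optimal parameter reduces the worst-case asymptotic number of steps per digit from order $m^2$ to order $m$.

For large $m$, this parameter violates (4). Indeed, $2-\omega_o=O(m^{-1})$, and $\|(D-\omega_oL)\mathbf 1\|/\|\mathbf 1\|=O(m^{3/2})$. Hence $v$ is at least of order $m^{-3/2}$, whereas (14) requires $v=O(m^{-2})$.

## 4. Conclusions

The norm condition of Li and Wu can be replaced by the strictly weaker sufficient condition (8). For symmetric matrices with $d>1$ and $0<\omega<2/(1+d^{-1/2})$, global convergence is equivalent to boundedness of the potential from below. The interval is exact for the matrices of Theorem 3 with $A\succ I$, and Theorem 4 gives the optimal parameter when these are consistently ordered with singular $L+U$. For other individual matrices, we have not determined the full convergence interval or the optimal parameter.
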